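# Platonic Views with a Dimension-Free Spectral Gap

Claude

*Autonomous unpublished manuscript*

> A frozen encoder of one modality, the *anchor*, limits how well encoders of a second modality can align with it. Balestriero and LeCun showed that, on a finite input space, this ceiling is attained by a JEPA trained on suitable positive pairs, the *Platonic views*. Their views have spectral gap at most $1/M^2\le 1/k$, where $k$ is the width of the JEPA and $M$ is the largest norm of the embedding to be learned. We extend their theorem and enlarge its gap. Views with a Platonic minimizer, unique up to rotation, exist for every anchor on every standard probability space. For bounded embeddings, moment bounds raise the gap from order $M^{-2}$ to nearly $M^{-1}$. For every $\sigma$-subgaussian embedding, some views reach a fraction $1-\delta$ of the ceiling with gap $c/(\sigma^4\log^2(1/\delta))$, whatever the width and the input space. If the tails are also regular, the ceiling is reached exactly, with a gap of order at least $\log^{-4}k$. For symmetric embeddings, regular tails are necessary and sufficient for exact views with a gap. Lower bounds show that, in the dimension-free result, neither subgaussianity nor the loss $\delta$ can be dropped.

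## 1 Introduction

A Joint-Embedding Predictive Architecture (JEPA) with whitened outputs learns the leading eigenfunctions of its positive pairs [3, 4]. Balestriero and LeCun [1] used this fact to align two modalities. They bounded the alignment that any encoder can have with a frozen anchor. They then proved that every anchor has Platonic views, i.e., positive pairs whose JEPA attains the bound [1, Theorem 2].

Training never returns an exact minimizer, so views are useful only if they separate the desired encoder from its competitors. The spectral gap measures this separation. It also controls how far the encoder moves when the views are perturbed [2, Theorem 2]. The views of [1] are a small linear perturbation of independent pairs, and their gap is at most $1/k$ at width $k$. Under these views, the best encoder has loss at least $2k-2$, while an encoder orthogonal to it has loss $2k$. This raises a first question: *must the gap of Platonic views vanish as the JEPA grows wider?*

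The construction also divides by the largest squared norm of the embedding, and it is stated for finitely many inputs. Strings of unbounded length and real-valued signals fall outside this setting. Hence a second question: *which anchors have Platonic views on an infinite space?*

Both answers depend on the tails of the embedding. In particular, **a subgaussian embedding can be learned to any fixed accuracy from views whose gap does not depend on the width**. We prove four results.

1. **Platonic views on every space.** Existence needs neither finiteness nor boundedness. For bounded embeddings, we give a family of gap bounds whose weakest member has the order obtained in [1] (Theorem 1).
2. **A dimension-free gap.** Every subgaussian embedding has views that reach a fraction $1-\delta$ of the ceiling, with a gap that depends on $\delta$ only through its logarithm (Theorem 2).
3. **A criterion for exact views.** Regular tails remove the loss $\delta$, at a polylogarithmic cost in the width. For symmetric embeddings, they characterize the existence of a gap (Theorem 3).
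4. **Lower bounds for all views.** Three finite examples show why each hypothesis is needed (Theorem 4).

## 2 Platonic Views Can Have a Large Gap

We begin with exact views for arbitrary anchors (Section 2.1). We then make the gap independent of the width (Section 2.2), restore exactness (Section 2.3), and bound what any views can achieve (Section 2.4). The letters $c$ and $C$ denote positive universal constants.

### 2.1 Every Anchor Has Platonic Views on Every Space

**Setting.** We use the notation of [1]. A paired observation is $(x_1,x_2)$, and $x_1$ has law $P$ on a standard Borel space $\mathcal X_1$. The anchor $g(x_2)\in\mathbb R^d$ and all encoders $f(x_1)\in\mathbb R^k$ are centered and whitened. Let $b=\mathbb E[g\mid x_1]$ have covariance $\boldsymbol U\boldsymbol\Lambda\boldsymbol U^\top$, with eigenvalues $\Lambda_{11}\ge\dots\ge\Lambda_{ss}>0$. Put
$$h=\boldsymbol\Lambda^{-1/2}\boldsymbol U^\top b,\qquad r=\min(k,s),\qquad k\rho=\sum_{i\le r}\Lambda_{ii}^{1/2}.$$
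By [1, Theorem 1], the alignment $\|\mathbb E[fg^\top]\|_*$ is at most the *ceiling* $k\rho$. Equality holds exactly when the span of $f$ contains $h_{1:r}$, for some choice of $\boldsymbol U$ in case of ties.

We fix a centered, whitened *target* $u:\mathcal X_1\to\mathbb R^k$ whose first $r$ coordinates are $h_{1:r}$. If $k\le s$, then $u=h_{1:k}$. Otherwise any completion may be used, as in [1].

**Views and their gap.** A *view law* $W$ is a symmetric law on $\mathcal X_1^2$ with marginals $P$. Its JEPAs are the encoders that minimize $\mathcal L_W(f)=\mathbb E_W\|f(x)-f(x')\|^2$. We call $W$ *Platonic* if minimizers exist and all attain the ceiling.

Let $\mu_1\ge\mu_2\ge\dots$ be the min–max values of the Markov operator $T$ of $W$ on centered functions, with $\mu_j=-\infty$ beyond the dimension. The *gap* at width $k$ is
$$\gamma(W)=\mu_k-\max(\mu_{k+1},0).$$
Assumption (A3) of [1] says that $\gamma(W)>0$. In that case the JEPA $f_W$ is an orthonormal basis of the top eigenspace, and its *reward* is $R(W)=\|\mathbb E[f_Wg^\top]\|_*$. Every encoder then satisfies the standard stability bound (Appendix A.1)
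$$\sum_{i\le k}\operatorname{dist}^2(f_i,\operatorname{span}f_W)\le\frac{\mathcal L_W(f)-\mathcal L_W(f_W)}{2\gamma(W)}.\tag{1}$$

**Tails.** Let $M=\operatorname{ess\,sup}\|u\|\ge\sqrt k$ and $\sigma_p=\sup_{\|\theta\|=1}\|\theta^\top u\|_{L^p}$. For a random vector $a$, let $\sigma(a)$ be the least number such that
$$\mathbb E e^{\theta^\top a}\le e^{\sigma(a)^2\|\theta\|^2/2}\quad\text{for all }\theta .$$
We write $\sigma=\sigma(u)$, so that $1\le\sigma\le M$. The views of [1] have gap at most $M^{-2}$.

> **Theorem 1: Platonic Views Need No Finiteness.**
>
> (i) For every anchor, there is a view law whose JEPAs are exactly the rotations of $u$.
>
> (ii) If $M<\infty$, then for every $2\le p<\infty$ this view law can be chosen with
> $$\gamma(W)\ge\tfrac1{90}\,(\sigma_pM)^{-p/(p-1)}.$$
> (Proof in Appendix A.2.)

Since $\sigma_p\le M^{1-2/p}$, the bound in (ii) is always at least $M^{-2}/90$. Bounded fourth moments improve it to order $M^{-4/3}$. Taking $p=1+\log(3M)$ and using $\sigma_p\le C\sigma\sqrt p$ gives $c/(\sigma M\sqrt{\log(3M)})$. Part (i) claims no gap, and Theorem 3 shows that there may be none.

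**The views remain imaginations.** Every construction in this paper can be run on the law of $u$ in $\mathbb R^k$. Given the resulting pair $(u,u')$, one draws the two inputs independently from their conditional laws. This adds only zeros to the spectrum, so the JEPA and the gap are unchanged. In the world model of [1], with $u$ a function of the state, both nuisances are then drawn afresh. Our views can thus be taken to be imaginations, as in [1, Theorem 2(iii)].

### 2.2 A Subgaussian Target Has a Dimension-Free Gap

The bound of Theorem 1 never exceeds $1/\sqrt k$. Our main result removes both $k$ and $M$.

> **Theorem 2: The Gap Need Not Depend on the Width.** If $\sigma<\infty$, then for every $0<\delta\le1/2$ there is a view law with
> $$\gamma(W)\ge\frac{c}{\sigma^4\log^2(1/\delta)}\qquad\text{and}\qquad R(W)\ge(1-\delta)\,k\rho .$$
> Moreover, every unit-norm function in the span of $f_W$ is within $\sqrt\delta$ of the span of $u$. (Proof in Appendix A.3.)

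No independence, symmetry or smoothness is assumed. The hypothesis can also be checked on the anchor: if $k\le s$, Jensen's inequality gives $\sigma\le\sigma(g)\Lambda_{kk}^{-1/2}$. An anchor with standard Gaussian outputs, the law that LeJEPA aims for [5], thus admits the gap $c\Lambda_{kk}^2/\log^2(1/\delta)$ in every target modality. With these views, (1) converts excess loss into squared error with a constant independent of $k$. With the views of [1], that constant is at least $k/2$.

The proof starts from an idea of Pisier [6], who transferred the Ornstein–Uhlenbeck semigroup from Gaussian space to subgaussian systems. Van Handel's comparison theorem [7] makes this transfer a Markov operator. Estimating a single Ornstein–Uhlenbeck step then yields a gap of order $\sqrt\delta$.

Logarithmic dependence on the accuracy is classical for *signed* mixtures of such steps, by a lemma of Méla (see [6, Remark 1.16]). A signed mixture is not a law of pairs, however. We use one only in the analysis, to show that the error of a step is nearly a smaller subgaussian vector. We then cancel that error with further nonnegative steps.

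### 2.3 Regular Tails Make the Views Exact

Exactness constrains even very rare inputs. The following condition ensures that these inputs can be paired with more common ones.

For $B\ge1$ and $0<\beta\le1$, we say that $u$ has *$(B,\beta)$-regular tails* if every closed convex set $Q\ni0$ with $P(u\notin Q)\le\beta$ satisfies
$$\max\{P(u\notin BQ),\,P(-u\notin BQ)\}\le(36B)^{-2}\,P(u\notin Q).\tag{2}$$
We say that $u$ has *regular tails* if this holds for some $(B,\beta)$. Small tail probabilities must thus decay faster than quadratically under dilation, at every scale.

> **Theorem 3: Regular Tails Decide Whether Exact Views Have a Gap.**
>
> (i) If $u$ has $(B,\beta)$-regular tails, there is a Platonic view law with JEPA $u$ and $\gamma(W)>0$. If also $\sigma<\infty$, it can be chosen with
> $$\gamma(W)\ge c\,\big(B+\sigma^4\log^2(2k\sigma B/\beta)\big)^{-2}.$$
>
> (ii) Suppose that $u$ and $-u$ have the same law. If a view law has a positive gap at some finite width, and the span of its JEPA contains $u$, then $u$ has regular tails.
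>
> (iii) Some one-dimensional subgaussian anchor on a countable space has no Platonic views with a positive gap at any finite width. (Proof in Appendix A.4.)

For symmetric $h$ and widths $k\ge s$, this settles when the theorem of [1] extends with its gap assumption. Gapped Platonic views exist at some such width if and only if $h$ has regular tails, and the width $s$ then suffices.

Part (i) also improves the finite case. Let $u=\boldsymbol O\varepsilon$, where $\varepsilon$ is uniform on $\{\pm1\}^n$ and $\boldsymbol O$ is any $k\times n$ matrix with orthonormal rows. Then $\sigma=1$, and $B$ and $\beta$ are universal (Appendix A.4). Exact Platonic views thus have gap at least $c/\log^4(2k)$, against at most $1/k$ in [1].

### 2.4 Each Hypothesis Is Needed

> **Theorem 4: Limits on the Gap of Any Views.** Each anchor below is defined on a finite space, with $x_2=x_1$ and $g=u$, so that $\rho=1$. Each bound holds for every view law with $\gamma(W)>0$ and $R(W)\ge(1-\delta)k$, where $0\le\delta\le1$.
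>
> (i) For every $k$ and $M\ge\sqrt k$, some anchor with these parameters forces $\gamma(W)\le M^{-2}+6\delta$.
>
> (ii) For all integers $k\ge2$ and $\ell\ge1$, some anchor with $M=\sqrt k$, and $\sigma_p\le\sqrt p$ for $2\le p\le2\ell$, forces $\gamma(W)\le C\sqrt{\ell\log k/k}+4\delta$.
>
> (iii) If $0<\delta\le1/250$, some anchor with $k=1$, $\sigma\le C$ and $M=\sqrt{\log(1/(4\delta))}$ forces $\gamma(W)\le C/M$. (Proof in Appendix A.5.)

By (i), the gap $M^{-2}$ of [1] is the best possible guarantee in terms of $k$ and $M$ alone. Any improvement must therefore use another parameter.

By (ii) with $\ell=\lceil\log k\rceil$, the bound of Theorem 1(ii) is attained up to logarithms. Now take $\ell=\lceil k^{\alpha/2}\rceil$ with $0<\alpha<2$. The anchor then has $\sigma_p\le p^{1/\alpha}$ for all $p\ge2$, yet at accuracy $\delta=1/k$ its gap decays as a power of $k$. At the same accuracy, Theorem 2 gives subgaussian targets a gap of order $\log^{-2}k$. Subgaussian moment growth is thus the threshold on this scale.

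By (iii), the gap in Theorem 2 must decay with $\log(1/\delta)$.

## 3 Conclusion

Platonic views exist on every standard probability space, and the tails of the target govern their gap. Subgaussian tails give a gap independent of the width at any fixed accuracy. Regular tails give exact views, and for symmetric targets no weaker condition does. Appendix B lists what remains open.

# Appendix

## A Proofs

### A.1 Notation and a Correction Lemma

A *field* is an element of $L^2(P;\mathbb R^k)$. Operators on $L^2(P)$ act on fields coordinatewise. For fields $a$ and $a'$, the operator $a\otimes a'$ maps $f$ to $a^\top\mathbb E[a'f]$. We write $\Pi f=\mathbb Ef$ and $\Pi_u=u\otimes u$. The space $\mathcal N$ is the orthogonal complement of $1,u_1,\dots,u_k$.

An operator $Z$ is *nonnegative* if it maps nonnegative functions to nonnegative functions. Its *degree* is then $\max(\|Z1\|_\infty,\|Z^*1\|_\infty)$, and Schur's test gives $\|Z\|^2\le\|Z1\|_\infty\|Z^*1\|_\infty$. A *flow of mass $t$* is a nonnegative operator with $Z1=Z^*1=t$.

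Self-adjoint flows of mass one are the operators of view laws, through $W(E\times E')=\langle\mathbf 1_E,T\mathbf 1_{E'}\rangle$. A self-adjoint flow $F$ of mass $t\le\tau$ thus defines the view law
$$T=F/\tau+(1-t/\tau)\Pi,\tag{3}$$
which acts as $F/\tau$ on centered functions.

**Proof of (1).** On centered functions, split $T-\max(\mu_{k+1},0)I$ into its positive and negative spectral parts, $T_+-T_-$. Then $T_+$ has range $\operatorname{span}f_W$ and $T_+\succeq\gamma(W)\Pi_{f_W}$. Since $\mathcal L_W(f)=2k-2\operatorname{tr}(\Pi_fT)$, half the excess loss is at least
$$\operatorname{tr}((I-\Pi_f)T_+)\ge\gamma(W)\big(k-\operatorname{tr}\Pi_f\Pi_{f_W}\big).$$
The last bracket is the left side of (1). ∎

Theorems 1(ii), 2 and 3(i) share the following step.

> **Lemma 1.** Let $|\cdot|_\circ$ be a norm on a space of centered fields, with $|\boldsymbol Hu|_\circ\le\|\boldsymbol H\|$ for every $k\times k$ matrix $\boldsymbol H$. Let $\tau>0$, $0<\eta\le1/3$ and $\zeta\ge0$. Suppose that each $a$ with $|a|_\circ=1$ has a flow
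> $$F_a=t_a\Pi+a\otimes u+u\otimes a+S_a+S_a',\qquad t_a\le\tau,$$
> where $S_a$ and $S_a'$ are self-adjoint, vanish on constants, and satisfy
> $$\|S_a\|\le\eta,\qquad|S_au|_\circ\le\eta,\qquad\|S_a'\|\le\zeta .$$
> Then, for either sign, there is a flow
> $$F_\pm=t\Pi\pm\Pi_u+D+D',\qquad t\le\tau,\tag{4}$$
> where $D$ and $D'$ are self-adjoint, vanish on constants, and satisfy $Du=0$, $\|D\|\le\eta$ and $\|D'\|\le\zeta$.

**Proof.** Extend $F_a,t_a,S_a,S_a'$ to all $a$ by positive homogeneity. Put $a_0=\pm u/2$. Given $a_j$, write $S_j=S_{a_j}$ and define
$$\boldsymbol H_j=\mathbb E[(S_ju)u^\top],\qquad a_{j+1}=-S_ju+\tfrac12\boldsymbol H_ju .$$
The matrix $\boldsymbol H_j$ is symmetric, with norm at most $\|S_j\|$. Hence $|a_{j+1}|_\circ\le\frac32\eta|a_j|_\circ\le\frac12|a_j|_\circ$, and $\sum_j|a_j|_\circ\le1$.

We have $(S_ju)\otimes u=S_j\Pi_u$ and $(\boldsymbol H_ju)\otimes u=\Pi_uS_j\Pi_u$. Therefore
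$$S_j+a_{j+1}\otimes u+u\otimes a_{j+1}=(I-\Pi_u)S_j(I-\Pi_u).$$
The series $F_\pm=\sum_jF_{a_j}$ converges in operator norm to a flow of mass at most $\tau$. Since $a_0\otimes u+u\otimes a_0=\pm\Pi_u$ and $\|S_j\|\to0$, grouping its terms by the last identity gives (4), with
$$D=(I-\Pi_u)\Big(\sum_jS_j\Big)(I-\Pi_u),\qquad D'=\sum_jS'_{a_j}.\qquad∎$$

### A.2 Proof of Theorem 1

**(i)** Put $\tilde u=(1,u)$ and $\psi=1/\|\tilde u\|\in(0,1]$. The matrix $\boldsymbol\Gamma=\mathbb E[\psi\tilde u\tilde u^\top]$ is positive definite. Define the self-adjoint operator
$$\Delta f=\psi f-\psi\,\tilde u^\top\boldsymbol\Gamma^{-1}\mathbb E[\psi\tilde uf].$$
By weighted least squares, $\langle f,\Delta f\rangle=\min_\theta\mathbb E[\psi(f-\theta^\top\tilde u)^2]$. Thus $\Delta\succeq0$, and its null space is exactly the span of $\tilde u$.

Let $c_0=\frac12\min(1,\lambda_{\min}(\boldsymbol\Gamma))$ and $T=\frac12(I+\Pi)-c_0\Delta$. Then $T$ is multiplication by $\frac12-c_0\psi\ge0$, plus the integral operator with kernel
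$$\tfrac12+c_0\,(\psi\tilde u)(x)^\top\boldsymbol\Gamma^{-1}(\psi\tilde u)(y).$$
This kernel is nonnegative because $\|\psi\tilde u\|=1$. As $T1=1$, the operator $T$ defines a view law. For a centered function $f$ of unit norm, $\langle f,Tf\rangle\le\frac12$, with equality exactly when $f\in\operatorname{span}u$. The minimizers of $\mathcal L_W$ are therefore the rotations of $u$.

**(ii)** On bounded centered fields, use the norm
$$|a|_\circ=\max\Big\{\frac{\operatorname{ess\,sup}\|a\|}{M},\ \sup_{\|\theta\|=1}\frac{\|\theta^\top a\|_{L^p}}{\sigma_p}\Big\}.$$
Let $|a|_\circ=1$ and $K(x,y)=a(x)^\top u(y)+u(x)^\top a(y)$. Then $\|K(x,\cdot)\|_{L^p}\le2\sigma_pM$ for almost every $x$.

Define $t$ by $t^{p-1}=16(2\sigma_pM)^p$, and let $Z=(-K-t)_+$ pointwise. Since $Z\le|K|^p/t^{p-1}$, the row integral $z(x)=\int Z(x,y)\,dP(y)$ is at most $1/16$. Let $S_a$ have the symmetric kernel
$$Z(x,y)-z(x)-z(y)+\mathbb Ez .$$
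It vanishes on constants, and its absolute row integrals are at most $1/4$. By Schur's test, its norm is at most $1/4$ on $L^2$, $L^p$ and $L^\infty$. In particular, $|S_au|_\circ\le1/4$.

The kernel $t+\frac18+K+S_a$ is nonnegative, because $t+K+Z\ge0$ and $z(x)+z(y)\le\frac18$. It is a flow of mass
$$t+\tfrac18\le\tau:=65(\sigma_pM)^{p/(p-1)}.$$
Apply Lemma 1 with $\eta=1/4$ and $\zeta=0$. The flow $F_+$ fixes $u$ and has norm at most $1/4$ on $\mathcal N$. The view law (3) thus has JEPA $u$ and gap at least $3/(4\tau)$, which gives the claim. ∎

### A.3 Proof of Theorem 2

We use van Handel's comparison theorem [7], in the form of [8, Theorem 0.1]. There is a universal $L\ge1$ such that, if $\sigma(X)\le1$ and $G$ is a standard Gaussian vector of the same dimension, then $\mathbb E\varphi(X/L)\le\mathbb E\varphi(G)$ for all convex $\varphi$. By Strassen's theorem [9], $X$ and $G$ can then be coupled so that $\mathbb E[G\mid X]=X/L$.

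> **Theorem 2, full statement.** Let $\sigma<\infty$. For every integer $m\ge1$, there is a view law with $\gamma(W)\ge(384L^4\sigma^4m^2)^{-1}$ and $R(W)\ge(1-4^{-m})k\rho$. Every unit-norm function in $\operatorname{span}f_W$ is within $2^{-m}$ of $\operatorname{span}u$.

Theorem 2 follows by taking $m=\lceil\log_4(1/\delta)\rceil$.

On standard Gaussian space over $\mathbb R^k$, let $J_j$ be the projection onto Hermite polynomials of degree $j$. Thus $J_0$ is the mean and $J_1=G\otimes G$. For $|t|\le1$, the Ornstein–Uhlenbeck operator $O_t=\sum_jt^jJ_j$ is a self-adjoint flow of mass one.

> **Lemma 2.** For $m\ge1$ and $0<\epsilon\le1/8$, one can write
> $$O_\epsilon=J_0+\epsilon J_1+N+N',$$
> where $N$ and $N'$ are self-adjoint and vanish on constants, $N$ is a difference of two flows of total mass at most $6\epsilon^2m^2$, and $\|N'\|\le6\epsilon^2m^22^{-m}$.

**Proof.** Bernstein's inequality states that a polynomial $q$ of degree at most $m$ satisfies
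$$|q'(t)|\le m(y^2-t^2)^{-1/2}\max_{[-y,y]}|q|\qquad\text{for }|t|<y .$$
Apply it to $q$ with $y=1/2$ and to $q'$ with $y=1/4$. This gives $|q''|\le\frac{32}3m^2\max_{[-1/2,1/2]}|q|$ on $[-1/8,1/8]$.

By Taylor's formula, the functional $q\mapsto q(\epsilon)-q(0)-\epsilon q'(0)$ therefore has norm at most $6\epsilon^2m^2$ on these polynomials, viewed in $C[-1/2,1/2]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $[-1/2,1/2]$ of total variation at most $6\epsilon^2m^2$. The moments of $\nu$ vanish in degrees $0$ and $1$, and equal $\epsilon^j$ in degrees $2\le j\le m$.

Put $N=\int O_t\,d\nu(t)$. The Jordan decomposition of $\nu$ writes $N$ as the required difference of flows. The remainder is
$$N'=\sum_{j>m}\Big(\epsilon^j-\int t^j\,d\nu\Big)J_j .$$
Its norm is at most $\epsilon^28^{1-m}+3\epsilon^2m^22^{-m}\le6\epsilon^2m^22^{-m}$. ∎

> **Lemma 3.** Let $\sigma<\infty$, $m\ge1$ and $0<\eta\le1/3$. Then the flows (4) exist with $\tau=24L^4\sigma^4m^2/\eta$ and $\zeta=\eta2^{-m}$.

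**Proof.** On centered subgaussian fields, put $|a|_\circ=\sigma(a)/\sigma$. This is a norm by Hölder's inequality, and $|\boldsymbol Hu|_\circ\le\|\boldsymbol H\|$. A flow $F$ of mass $t$ has $\|F\|\le t$. It also has $|Fu|_\circ\le t$, since Jensen's inequality gives $\mathbb Ee^{\theta^\top Fu}\le\mathbb Ee^{t\theta^\top u}$.

Let $|a|_\circ=1$. The comparison theorem couples $x\sim P$ with $G$ so that $\mathbb E[G\mid x]=a(x)/(L\sigma)$. Put $A_a\varphi=\mathbb E[\varphi(G)\mid x]$. This is a nonnegative contraction from Gaussian $L^2$ to $L^2(P)$, with $A_a1=1$ and $A_a^*1=1$. Define $A_u$ in the same way. Then
$$A_aJ_0A_u^*=\Pi,\qquad A_aJ_1A_u^*=(A_aG)\otimes(A_uG)=\frac{a\otimes u}{L^2\sigma^2}.$$

Take $\epsilon=\eta/(12L^2\sigma^2m^2)\le1/8$. For an operator $X$ on Gaussian space, set
$$\Phi(X)=\frac{L^2\sigma^2}{\epsilon}\big(A_aXA_u^*+A_uXA_a^*\big).$$
The map $\Phi$ preserves self-adjointness and vanishing on constants. It sends flows to flows and multiplies their mass by $2L^2\sigma^2/\epsilon=\tau$. It also satisfies $\|\Phi(X)\|\le\tau\|X\|$. By Lemma 2,
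$$F_a:=\Phi(O_\epsilon)=\tau\Pi+a\otimes u+u\otimes a+\Phi(N)+\Phi(N').$$
Here $S_a=\Phi(N)$ is a difference of flows of total mass at most $6\tau\epsilon^2m^2=\eta$. Hence $\|S_a\|\le\eta$ and $|S_au|_\circ\le\eta$. Finally, $S_a'=\Phi(N')$ has norm at most $\eta2^{-m}$. Lemma 1 applies. ∎

**Proof of the full statement.** Take $\eta=1/8$ in Lemma 3, so that $\tau=192L^4\sigma^4m^2$. Define $W$ from $F=F_+$ by (3). On centered functions, $\|F-\Pi_u\|\le1/4$. The min–max principle gives $\tau\mu_k\ge3/4$ and $\tau\mu_{k+1}\le1/4$, so $\gamma(W)\ge1/(2\tau)$.

Let $V=\operatorname{span}f_W$, and let $X$ be the restriction of $I-\Pi_u$ to $V$. Since $D\Pi_u=\Pi_uD=0$, on $V$ we have
$$XF=DX+(I-\Pi_u)D'.$$
The operator $F$ preserves $V$, and its inverse there has norm at most $4/3$. Thus $\|X\|\le\frac43(\frac18\|X\|+\zeta)$, and $\|X\|\le\frac85\zeta\le2^{-m}$.

All singular values of $\mathbb E[f_Wu^\top]$ are therefore at least $\sqrt{1-4^{-m}}$. The same holds for its first $r$ columns, $\mathbb E[f_Wh_{1:r}^\top]$. Write $\boldsymbol U_r$ and $\boldsymbol\Lambda_r$ for the top $r$ eigenvectors and eigenvalues. Then
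$$R(W)\ge\|\mathbb E[f_Wg^\top]\boldsymbol U_r\|_*=\|\mathbb E[f_Wh_{1:r}^\top]\boldsymbol\Lambda_r^{1/2}\|_*\ge\sqrt{1-4^{-m}}\;k\rho\ge(1-4^{-m})k\rho.\qquad∎$$

### A.4 Proof of Theorem 3

We first build nonnegative operators that reproduce $\pm u$ exactly, and then make them self-adjoint. The first lemma treats rare inputs, by the separation argument behind Strassen's theorem [9].

> **Lemma 4.** Let $u$ have $(B,\beta)$-regular tails, and put $\kappa=(36B)^{-2}$. For every event $E$ with $P(E)\le\kappa\beta$ and either sign, there is a nonnegative operator $Y_\pm$ of degree at most $B$, with $\|Y_\pm\|\le1/36$ and $Y_\pm u=\pm u\mathbf 1_E$.

**Proof.** Put $a=\pm u\mathbf 1_E/B$. Let $\varphi:\mathbb R^k\to[0,\infty)$ be convex with $\varphi(0)=0$, and let $Q_y=\{\varphi\le y\}$ for $y>0$. Then
$$P(\varphi(a)>y)=P\big(E\cap\{\pm u\notin BQ_y\}\big)\le\kappa P(u\notin Q_y).$$
The inequality follows from (2) if $P(u\notin Q_y)\le\beta$, and from $P(E)\le\kappa\beta$ otherwise. Integrating over $y$ gives
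$$\mathbb E\varphi(a)\le\kappa\,\mathbb E\varphi(u).\tag{5}$$

Let $\mathcal K$ be the set of nonnegative operators with $K1\le1$ and $K^*1\le\kappa$. Its members have norm at most $\sqrt\kappa$. It suffices to find $K\in\mathcal K$ with $Ku=a$, and to set $Y_\pm=BK$.

The set $\mathcal K$ is convex and compact in the weak operator topology. Hence $\{Ku:K\in\mathcal K\}$ is convex, bounded and closed. If it does not contain $a$, some field $v$ satisfies
$$\langle v,a\rangle>\sup_{K\in\mathcal K}\langle v,Ku\rangle.\tag{6}$$
By density, we may take $v=\sum_{i\le n}v_i\mathbf 1_{E_i}$, where the sets $E_i$ form a partition and have positive probability.

Consider functions $\pi_i\ge0$ with $\sum_i\pi_i\le\kappa$ and $\mathbb E\pi_i\le P(E_i)$. They define a member $Kf=\sum_i\mathbf 1_{E_i}\mathbb E[\pi_if]/P(E_i)$ of $\mathcal K$, for which
$$\langle v,Ku\rangle=\sum_i\mathbb E[\pi_iv_i^\top u].$$
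The $n$ constraints $\mathbb E\pi_i\le P(E_i)$ hold strictly at $\pi=0$, so Lagrange duality applies. It gives $c_i\ge0$ such that the supremum over these $\pi$ equals
$$\sum_ic_iP(E_i)+\kappa\,\mathbb E\varphi(u),\qquad\text{where }\varphi(z)=\max_i(v_i^\top z-c_i)_+ .$$
On the other hand, $\langle v,a\rangle\le\sum_ic_iP(E_i)+\mathbb E\varphi(a)$. Together with (5), this contradicts (6). ∎

> **Lemma 5.** Let $Z_+$ and $Z_-$ be nonnegative operators of degree at most $\tau_0$, with $Z_\pm u=\pm u$ and $\|Z_\pm f\|_2\le\|f\|_2/12$ for all $f\in\mathcal N$. Then some view law has JEPA $u$ and gap at least $1/(52\tau_0^2)$.

**Proof.** Schur's test gives $\tau_0\ge1$. For $Z=Z_\pm$, the functions $\alpha=2\tau_0-Z1$ and $\alpha'=2\tau_0-Z^*1$ take values in $[\tau_0,2\tau_0]$ and have the same mean. Hence
$$\tilde Zf=Zf+\alpha\,\mathbb E[\alpha'f]/\mathbb E\alpha$$
is a flow of mass $2\tau_0$. For centered $f$, we have $\mathbb E[\alpha'f]=-\mathbb E[Zf]$. It follows that $\tilde Z_\pm u=\pm u$, and that $\|\tilde Z_\pm f\|_2\le3\|Z_\pm f\|_2\le\|f\|_2/4$ on $\mathcal N$.

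Now put
$$F=\tilde Z_++\tilde Z_+^*+\tilde Z_+^*\tilde Z_-+\tilde Z_-^*\tilde Z_++\tilde Z_-^*\tilde Z_- .$$
This is a self-adjoint flow of mass $4\tau_0+12\tau_0^2\le16\tau_0^2$. The adjoint terms cancel on $u$:
$$Fu=u+\tilde Z_+^*u-\tilde Z_+^*u+\tilde Z_-^*u-\tilde Z_-^*u=u .$$
For $f\in\mathcal N$ of unit norm, $\langle f,Ff\rangle\le\frac24+\frac3{16}=\frac{11}{16}$. The view law (3) thus has JEPA $u$ and gap at least $5/(256\tau_0^2)$. ∎

**Proof of (i): a positive gap.** For a large radius $r_0$, put
$$\bar u=u\mathbf 1_{\{\|u\|\le r_0\}},\qquad v=(\mathbb E\bar u\bar u^\top)^{-1}\bar u .$$
The field $v$ is bounded, $\mathbb E[uv^\top]=\boldsymbol I$, and $v\to u$ in $L^2$ as $r_0\to\infty$. Choose $r_0$ so that $\|v-u\|_2\le1/36$ and $E=\{\|u\|>r_0\}$ has probability at most $\kappa\beta$. With $Y_\pm$ from Lemma 4, set
$$Z_\pm=r_0\|v\|_\infty\,\Pi\pm\bar u\otimes v+Y_\pm .$$
These operators are nonnegative, have finite degree, and map $u$ to $\pm\bar u\pm u\mathbf 1_E=\pm u$. For $f\in\mathcal N$,
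$$\|(\bar u\otimes v)f\|_2\le\|\mathbb E[(v-u)f]\|\le\|f\|_2/36 .$$
Lemma 5 applies.

**Proof of (i): the subgaussian bound.** Now take $r_0=8\sigma^2\sqrt k$. For a unit vector $\theta$, integrating the subgaussian tail gives $\mathbb E(\theta^\top u)^4\le16\sigma^4$. Also $P(\|u\|>r_0)\le k/r_0^2$. By Cauchy–Schwarz, $\mathbb E\bar u\bar u^\top\succeq\boldsymbol I/2$, and hence $\|v\|_\infty\le2r_0$.

Fix a sign, and take $F_\pm$ from Lemma 3 with
$$\eta=\tfrac1{72},\qquad m=\big\lceil\log_2(288k\sigma^2B/\sqrt\beta)\big\rceil .$$
Then $F_\pm u=\pm u+\xi$, where $\xi=D'u$ satisfies $\mathbb E\|\xi\|^2\le k4^{-m}/72^2$. By Markov's inequality, the event $E=\{\|\xi\|>1/(72r_0)\}$ has
$$P(E)\le k4^{-m}r_0^2=64k^2\sigma^44^{-m}\le\kappa\beta .$$
Take $Y_\pm$ from Lemma 4 for this event, and set
$$Z_\pm=\mathbf 1_{E^c}F_\pm+Y_\pm+\big(\Pi-(\xi\mathbf 1_{E^c})\otimes v\big).$$
The kernel of $(\xi\mathbf 1_{E^c})\otimes v$ is at most $1/36$ in absolute value. Thus all three summands are nonnegative, and the degree of $Z_\pm$ is at most $\tau+B+2$. Each summand has norm at most $1/36$ on $\mathcal N$. Finally,
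$$Z_\pm u=(\pm u+\xi)\mathbf 1_{E^c}\pm u\mathbf 1_E-\xi\mathbf 1_{E^c}=\pm u .$$
Lemma 5 gives the gap $\frac1{52}(\tau+B+2)^{-2}$ with $\tau=1728L^4\sigma^4m^2$, which is the stated bound.

**Proof of (ii).** Let the width be $k'$, and put $\bar T=(I+T)/2$. Let $\lambda_1,\dots,\lambda_{k'}$ be the eigenvalues of $\bar T$ on $\operatorname{span}f_W$. On the orthogonal complement of $V'=\operatorname{span}(1,f_W)$, its spectrum lies in $[0,\lambda_0]$ for some $\lambda_0<\min_{i\ge1}\lambda_i$. For an integer $n\ge1$, define
$$S=\prod_{i=1}^{k'}\big(I+\lambda_i^{-n}\bar T^n\big)-I=\sum_{j=1}^{k'}c_j\bar T^{nj},\qquad c_j\ge0 .$$
This is a flow of some mass $t\ge1$. Choose $n$ so large that $S$ has norm at most $1/4$ on $V'^\perp$.

If $f$ is supported on an event $E$, its projection on $V'$ has squared norm at most $\|f\|_2^2\,\mathbb E[(1+\|f_W\|^2)\mathbf 1_E]$. Hence there is $\beta_0>0$ such that
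$$\|Sf\|_2\le\tfrac12\|f\|_2\quad\text{whenever }P(f\ne0)\le\beta_0.\tag{7}$$
Decrease $\beta_0$ so that also $\mathbb E[\|u\|^2\mathbf 1_E]<1$ whenever $P(E)\le\beta_0$.

Let $Q\ni0$ be closed and convex with $P(u\notin Q)\le\beta:=\beta_0/2$, and put $Q'=Q\cap(-Q)$. By symmetry,
$$\pi:=P(u\notin Q')\le2P(u\notin Q)\le\beta_0 .$$
Since $u$ is whitened, our choice of $\beta_0$ prevents $Q'$ from lying in a hyperplane. Thus $Q'$ is the unit ball of a seminorm. Let $\chi=\|u\|_{Q'}\in L^2$.

The coordinates of $u$ lie in $\operatorname{span}f_W$, so $\prod_i(I-\lambda_i^{-n}\bar T^n)u=0$. Equivalently, $u=\sum_j(-1)^{j+1}c_j\bar T^{nj}u$. The triangle and Jensen inequalities give $\chi\le S\chi$. For $y\ge1$, it follows that $(\chi-ty)_+\le S(\chi-y)_+$. By (7),
$$\|(\chi-ty)_+\|_2\le\tfrac12\|(\chi-y)_+\|_2.\tag{8}$$
Since $(\chi-1)_+\le t\mathbf 1_{\{\chi>1\}}+(\chi-t)_+$, this implies $\|(\chi-1)_+\|_2\le2t\sqrt\pi$. Iterating (8) and taking $B=2t^j$, we obtain
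$$P(\pm u\notin BQ)\le P(\chi>B)\le t^{-2j}\|(\chi-t^j)_+\|_2^2\le\frac{32\,t^24^{-j}}{B^2}\,P(u\notin Q).$$
For a large $j$, independent of $Q$, this is (2).

**Proof of (iii).** Let $x_2=x_1$, and let $g=u$ take the values $\pm c_0\,j!$ for $j\ge1$, with probabilities proportional to $e^{-(j!)^2}$. Choose $c_0$ to make the variance one. This variable is symmetric, and it is subgaussian because $\mathbb Ee^{u^2/(2c_0^2)}<\infty$.

For $Q=[-c_0j!,c_0j!]$ and $j+1>B$, we have $P(u\notin BQ)=P(u\notin Q)$. This probability is positive and tends to zero with $j$, so (2) fails for every $(B,\beta)$. The span of a Platonic JEPA of any width must contain $u$, and (ii) rules out a gap. ∎

**The example of Section 2.3.** Kahane's inequality [10, Chapter 2] states that a Rademacher sum $u$ satisfies $P(\|u\|>2y)\le4P(\|u\|>y)^2$ for every seminorm and every $y>0$. The set $Q'=Q\cap(-Q)$ is a decreasing intersection of unit balls of seminorms. Therefore
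$$P(\pm u\notin2Q)\le4P(u\notin Q')^2\le16P(u\notin Q)^2 .$$
This gives (2) with $B=2$ and $\beta=1/(16\cdot72^2)$.

### A.5 Proof of Theorem 4

Write $f=f_W$ and $\mu^+=\max(\mu_{k+1},0)$. The spectral theorem gives
$$T\preceq\mu^+I+\Pi+\Pi_f.\tag{9}$$
By Cauchy–Schwarz on singular values,
$$\sum_i\|\Pi_fu_i\|_2^2=\|\mathbb E[fu^\top]\|_F^2\ge R(W)^2/k\ge(1-2\delta)k .$$
Since $T\succeq-I$, we also have $\langle u_i,Tu_i\rangle\ge\mu_k-2\|(I-\Pi_f)u_i\|_2^2$. Hence
$$\frac1k\sum_i\langle u_i,Tu_i\rangle\ge\mu_k-4\delta.\tag{10}$$

**(i)** Let $u$ equal each of the $2k$ vectors $\pm Me_i$ with probability $1/(2M^2)$, and zero otherwise. The $2k$ functions $u_i,|u_i|$ are orthonormal, so $\sum_i\|\Pi_f|u_i|\|_2^2\le2\delta k$. Moreover $\mathbb E|u_i|=1/M$, and $\langle u_i,Tu_i\rangle\le\langle|u_i|,T|u_i|\rangle$ because $T$ is nonnegative. Averaging over $i$ and using (9) and (10) gives
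$$\mu_k-4\delta\le\mu^++M^{-2}+2\delta .$$

**(ii)** We use a random linear code, as in the Gilbert–Varshamov bound. Put $n=\lceil2\ell\log_2k\rceil+2$ and $\epsilon=\sqrt{2n/k}$. Let $P$ be uniform on $\mathbb F_2^n$, and set $u_i(x)=(-1)^{w_i\cdot x}$ for independent uniform $w_1,\dots,w_k\in\mathbb F_2^n$.

The probability that some nonempty subfamily of at most $2\ell$ of the $w_i$ sums to zero is at most $k^{2\ell}2^{-n}\le1/4$. By Hoeffding's inequality, the probability that $\sum_iu_i(x)>\epsilon k$ for some $x\ne0$ is at most $2^ne^{-n}<3/4$. Fix a choice for which neither event occurs.

The $u_i$ are then $2\ell$-wise independent signs. Thus $u$ is centered and whitened, and Khintchine's inequality for even moments gives $\sigma_p\le\sqrt p$ for $2\le p\le2\ell$. For $x\ne x'$, we have $u(x)^\top u(x')\le\epsilon k$. By (10) and (9),
$$\mu_k-4\delta\le W(x=x')+\epsilon=2^{-n}\operatorname{tr}T+\epsilon\le\mu^++(k+1)2^{-n}+\epsilon .$$
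Since $2^n\ge4k^2$, the claim follows.

**(iii)** Here $M\ge2$ and $e^{-M^2}=4\delta$. Let $u=\pm M$ with probability $2\delta$ each. Split the remaining mass equally between $\pm y$, where $y\in(0,1]$ makes the variance one. Then $\mathbb Ee^{u^2}\le e+1$, so $\sigma\le C$.

Choose the sign of $f$ so that $\|f-u\|_2^2\le2\delta$. Every point has mass at least $2\delta$, so $|f-u|\le1$ everywhere. At the point $x_+$ where $u=M$, we have $M-1\le f(x_+)\le M+1$. At the other three points, $f\le2$.

Let $q$ be the probability that the second view is $x_+$, given that the first is. Testing (9) on $\mathbf 1_{x_+}$ gives
$$q\le\mu^++2\delta\big(1+(M+1)^2\big).$$
The equation $Tf=\mu_1f$ at $x_+$ gives $\mu_1f(x_+)\le qf(x_+)+2$. Therefore
$$\gamma(W)\le\frac2{M-1}+\tfrac12e^{-M^2}\big(1+(M+1)^2\big)\le\frac CM.\qquad∎$$

## B Limitations

**The upper and lower exponents do not match.** Theorem 2 has the factor $\log^{-2}(1/\delta)$, while Theorem 4(iii) only excludes decay slower than $\log^{-1/2}(1/\delta)$. Likewise, Theorem 4(i) with $\delta=M^{-2}$ shows that the exponent of $\sigma$ must be at least $2$, and ours is $4$. We do not know whether Theorem 3(i) needs its factor $\log k$. The constants are not optimized, so the gains concern large $k$ or $M$.

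**The converse assumes symmetry.** Regular tails suffice for every target, but we prove their necessity only when $u$ and $-u$ have the same law.

**These are existence results.** Like the views of [1], ours are built from the predictable part $b$, and we give no efficient sampler. The results concern whitened spectral JEPAs in population, and do not cover the full LeJEPA objective.

## C Further Related Work

**Views that recover a representation.** Klindt, LeCun and Balestriero [11] show that Ornstein–Uhlenbeck pairs recover Gaussian latents. Such pairs already have a constant gap when $u$ is exactly Gaussian. Nicollier et al. [12] study which other latent geometries allow linear recovery. Feigin, Fleissner and Ghoshdastidar [13] construct augmentations for a prescribed representation in kernel models. Here the law of the target is given, the views range over all symmetric laws with the correct marginals, and the quantity of interest is the gap.

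**Subgaussian systems and Markov operators.** Pisier's argument [6] answers a question of Bourgain and Lewko, and builds on the work of Drury and Rider on Sidon sets. Lemma 2 is a variant of Méla's lemma from that theory. The comparison theorem [7] rests on work of Talagrand and of Liu. Estimate (7) bounds an operator on small sets, as in tail-norm criteria for a spectral gap [14].
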